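# Exact Sample Requirements of the Index Test for Linear Time-Periodic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven predictive control of a linear time-periodic system requires the current phase of the system. Li, Simpson-Porco and Smith estimate it with a heuristic *index test* and leave its analysis open. We determine exactly how much noise-free data the test needs, in the worst case over reachable systems with $n$ states, $m$ inputs and $T$ distinct phases, given exact offline data. Let $\gamma$ be the largest proper divisor of $T$. The sliding window must have length at least $n\gamma+1$. With the best window, $T+(n-1)\gamma$ samples are necessary and sufficient for almost all initial states and inputs, and $(n+1)T-1$ samples for an input that works from every initial state. For $T\ge16$ we also find the exact length, about $mnT^2/2$, of the shortest input that works for every system. No other method improves these three sample counts. For stable systems with white Gaussian input, windows of length $n\gamma+1$ also make the test consistent under i.i.d. integrable online measurement noise.

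## I. Introduction

Data-driven predictive control replaces a parametric model by subspaces spanned by recorded trajectories, as justified by Willems' fundamental lemma [2]. Li, Simpson-Porco and Smith [1] extended this approach to *linear time-periodic (LTP)* systems. A system of period $T$ has one subspace for each phase, and their controller reproduces model predictive control provided it selects the right one. The selection is made by an *index test*, which adds up the distances from sliding windows of an online record to each candidate sequence of subspaces. Both a guarantee for this test and the relation between the behaviors at different phases are listed as open in [1, Sec. VI].

The closest earlier work concerns *mode detection* in switched linear systems. Rank conditions for telling modes apart appear in [3]–[5], and a data-driven method using state measurements appears in [6]. These works do not assume that the modes are related. The difference of two time-invariant modes has $2n$ states, so the usual Cayley–Hamilton argument separates modes with different impulse responses in $2n+1$ steps. Applied to the lifted systems of an LTP system, this gives $(2n+1)T$ samples. It does not exploit the fact that the candidates are shifts of one system, and it does not cover short sliding windows.

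Exact experiment lengths have also been studied for identification. For time-invariant systems, the shortest online experiment is found in [7], and the inputs that work for every controllable system are characterized in [8]. Here the phase is the only unknown, and the answers differ.

*Contributions:* Section III relates the behaviors of a reachable LTP system at different phases. Its main observation is that two phases which look alike on long windows force the system to use many states. Section IV then determines all window and record lengths for which the noise-free index test is guaranteed, first for generic and then for arbitrary initial states. The bound $(2n+1)T$ drops to $(n+1)T-1$, and to $T+n-1$ when the state is generic and $T$ is prime. We also find the shortest input that works for all systems when $T>12/m+3/n$. Each bound is matched by a construction. Finally, we prove consistency under online measurement noise for stable systems. Offline data are exact throughout.

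*Notation:* Intervals consist of integers, and $w_{[a,b]}$ stacks $w_a,\dots,w_b$. Signals on intervals of equal length are compared by aligning the intervals. "Almost every" refers to Lebesgue measure.

The proofs are collected in the Appendix.

## II. Linear Time-Periodic Systems and the Index Test

Fix $n,m,p\ge1$ and $T\ge2$, and let $\gamma$ be the largest divisor of $T$ smaller than $T$. Consider

$$\mathcal S:\quad x_{t+1}=A_tx_t+B_tu_t,\qquad y_t=C_tx_t+D_tu_t, \tag{1}$$

with $T$-periodic matrices, $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. Write $w_t=(u_t,y_t)$. The *behavior* $\mathscr B_{[a,b]}$ is the space of trajectories $w_{[a,b]}$, with $x_a$ arbitrary. We abbreviate

$$\mathscr W_t^k:=\mathscr B_{[t-k,t]}$$

and call $k$ the *depth*. This space is $T$-periodic in $t$.

**Definition 1 (System Class).** The class $\Sigma$ consists of the systems (1) that

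1. are *reachable*: every state at every time can be reached from the zero state at some earlier time; and
2. have *distinct phases*: for each $s\not\equiv0 \pmod T$ there are $t,k$ with $\mathscr W^k_t\ne\mathscr W^k_{t+s}$.

Without distinct phases, no test can recover the phase. Reachability is somewhat stronger than the trajectory controllability assumed in [1]. It implies that every finite trajectory is part of a trajectory *from rest*, meaning one on $\mathbb Z$ whose state and input vanish in the distant past. In particular, restriction to a subinterval maps a behavior *onto* the behavior of that subinterval.

### A. The Index Test

Algorithm 1 of [1] uses a window length $L$ and $N_{\rm IT}$ iterations. It reads $M=L+N_{\rm IT}-1$ samples, so always $M\ge L$. The starting time $t_0$ of this record is unknown.

We assume that the offline data matrices span the spaces $\mathscr W_t^{L-1}$ exactly, and that the singular-value threshold of the algorithm is zero. The index that is offset by $s$ from the correct one then receives the score

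$$\Delta(s)=\sum_{t=t_0+L-1}^{t_0+M-1}\operatorname{dist}\big(w_{[t-L+1,t]},\ \mathscr W^{L-1}_{t+s}\big), \tag{2}$$

where the distance is Euclidean. The test *succeeds* if $\Delta(0)<\Delta(s)$ for all $s\not\equiv0\pmod T$.

Except in Section IV-D, the record is noise-free, so $\Delta(0)=0$. We say that a shift $s$ *survives* if $\Delta(s)=0$.

## III. Behaviors at Different Phases

Throughout this section, $\mathcal S\in\Sigma$, $s\not\equiv0\pmod T$ and $g:=\gcd(s,T)\le\gamma$.

### A. The Memory of an Output

**Definition 2 (Memory).** The *memory* $\mu(t)$ is the least $k\ge0$ such that no element of $\mathscr W_t^k$ has $y_t$ as its only nonzero entry.

Thus $\mu(t)$ is the number of past samples needed, together with $u_t$, to determine $y_t$. By restriction, $\mu(t)>k$ holds exactly when $\mathscr W_t^k$ contains such an element.

**Lemma 3.** (i) For all $\tau$ and all $k\ge0$,

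$$\#\{j\in[0,k]:\mu(\tau+j)>j\}\ \le\ \dim\mathscr B_{[\tau,\tau+k]}-m(k+1)\ \le\ n .$$

In particular, $\mu(t)\le nT$ for all $t$.

(ii) Let $\mu(t)\le k\le t-\tau$. Then $w_{[\tau,t]}\in\mathscr B_{[\tau,t]}$ if and only if $w_{[\tau,t)}\in\mathscr B_{[\tau,t)}$ and $w_{[t-k,t]}\in\mathscr W_t^k$.

### B. Comparing Two Phases

Although the memory can be as large as $nT$, two phases always differ at a much smaller depth.

**Lemma 4 (First Differing Depth).** Let $k$ be the least depth such that $\mathscr W_t^k\ne\mathscr W^k_{t+s}$ for some $t$.

(i) We have $k\le ng$.

(ii) If $\mu(t^*)\ge L>k$ for some $t^*$, then $k\le g\left\lfloor\frac{nT-L}{T-g}\right\rfloor$.

The next result bounds the time that passes before a difference becomes visible.

**Lemma 5.** If $M\ge L>ng$ and $M\ge T+(n-1)g$, then for every $t_0$ there is $t\in[t_0+L-1,t_0+M)$ with $\mathscr W_t^{L-1}\not\subseteq\mathscr W^{L-1}_{t+s}$.

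Taking $L=M$ shows that the $T$ behaviors of length $T+(n-1)\gamma$ are pairwise incomparable. Setting $n=0$ in the bound recovers a classical relative of the Fine–Wilf theorem [9]: a $T$-periodic sequence that agrees with its $s$-shift at $T-g$ consecutive places is $g$-periodic.

### C. A Recursion Shared by All Phases

The monodromy matrices $\Psi_t=A_{t+T-1}\cdots A_t$ have a common characteristic polynomial $\chi(z)=\sum_{j=0}^n\chi_jz^{n-j}$, with $\chi_0=1$. Let $G_{t,0}=D_t$ and $G_{t,i}=C_tA_{t-1}\cdots A_{t-i+1}B_{t-i}$ for $i\ge1$. Define

$$H_{t,i}:=\sum_{0\le j\le i/T}\chi_j\,G_{t,i-jT},\qquad 0\le i\le nT. \tag{3}$$

**Lemma 6.** Every trajectory on $[t-nT,t]$ satisfies

$$\sum_{j=0}^n\chi_j\,y_{t-jT}=\sum_{i=0}^{nT}H_{t,i}\,u_{t-i}. \tag{4}$$

Moreover, $H_{t,i}\ne H_{t+s,i}$ for some $t$ and $i$.

The coefficients on the left of (4) do not depend on the phase. Comparing two phases therefore gives equations in the input alone.

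## IV. Guarantees and Lower Bounds for the Index Test

### A. Generic Initial States

**Proposition 7.** The index test succeeds for every $\mathcal S\in\Sigma$, every $t_0$ and almost every pair of initial state and input if and only if

$$L>n\gamma\qquad\text{and}\qquad M\ge M_1:=T+(n-1)\gamma .$$

Moreover, some $\mathcal S\in\Sigma$ has $\mathscr B_{[0,M)}=\mathscr B_{[\gamma,\gamma+M)}$ for all $M<M_1$.

By the last statement, no other method achieves this guarantee with fewer samples.

### B. Arbitrary Initial States

**Definition 8 (Revealing Input).** Given $L$, an input sequence of length $M$ is *revealing* for $\mathcal S$ if it makes the index test succeed for every $t_0$ and every initial state.

**Proposition 9.** Every $\mathcal S\in\Sigma$ has a revealing input of length $M$ if and only if $L>n\gamma$ and $M\ge M_2(L)$, where

$$M_2(L):=\begin{cases}(n+1)T+\gamma\left\lfloor\dfrac{nT-L}{T-\gamma}\right\rfloor,& n\gamma<L\le nT,\\[2mm] (n+1)T-1,& L>nT.\end{cases}$$

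In that case, for each $\mathcal S\in\Sigma$, almost every input of length $M$ is revealing.

Moreover, there is a system in $\Sigma$ whose first $(n+1)T-2$ outputs from the zero state vanish for every input, both when $t_0=0$ and when $t_0=1$.

The last statement shows that no method can improve on $(n+1)T-1$, even with feedback or randomization.

The equivalence with model predictive control in [1, Sec. IV-D] assumes that the estimated index is correct. For systems in $\Sigma$, Proposition 9 supplies this hypothesis for almost every warm-up input. One may take $L=nT$ and $N_{\rm IT}=T+1$, or $L=nT+1$ and $N_{\rm IT}=T-1$. Neither iteration count can be lowered.

### C. One Input for All Systems

The exceptional inputs in Proposition 9 depend on the system. In analogy with [8], call an input *universal* if it is revealing for every $\mathcal S\in\Sigma$. Put

$$R:=m(nT+1),\qquad M_3:=\big(n+\lceil R/2\rceil\big)T-(R\bmod 2).$$

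**Proposition 10.** (i) For every input of length $M<M_3$, some $\mathcal S\in\Sigma$ can respond with zero output both when $t_0=1$ and when $t_0=2$. Hence this input is not universal, for the index test or any other test.

(ii) Suppose $T>12/m+3/n$, which holds whenever $T\ge16$. If $L>nT$ and $M\ge M_3$, then almost every input of length $M$ is universal.

For large $T$ we have $M_3\sim mnT^2/2$. Periodic persistent excitation of order $nT$, as defined in [1], takes at least $mnT^2$ samples. Universal inputs therefore need not be exciting of that order.

### D. Measurement Noise

The window threshold is unchanged when the online record is noisy.

**Proposition 11.** Let $\mathcal S\in\Sigma$ be stable, meaning that the roots of $\chi$ lie in the open unit disk. Let the input be i.i.d. centered Gaussian with nonsingular covariance. Replace $w_t$ in (2) by $w_t+v_t$, where the $v_t$ are i.i.d., independent of the input, and $\mathbb E\|v_t\|<\infty$.

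If $L>n\gamma$, then for every $t_0$ and initial state, almost surely the test succeeds for all sufficiently large $M$. If $L\le n\gamma$, there is a stable system in $\Sigma$ for which it never succeeds.

## V. Numerical Illustration

The table evaluates the bounds for $n=6$ and $m=3$, the dimensions of the example in [1, Sec. V]. The condition on $T$ in Proposition 10(ii) holds in each row.

| $T$ | shortest window | $M_1$ | $M_2$ for $L>nT$ | lifting bound $(2n+1)T$ | $M_3$ |
|---|---|---|---|---|---|
| 5 | 7 | 10 | 34 | 65 | 264 |
| 60 | 181 | 210 | 419 | 780 | 32879 |
| 61 | 7 | 66 | 426 | 793 | 33976 |

The example in [1] has $T=5$ and uses $L=30$ with twelve iterations. Without noise, six iterations are necessary and sufficient for the guarantee of Proposition 9 at that window length. The last two rows show the advantage of a prime period. The short windows concern only the index test, since prediction still needs an initial horizon as long as the lag.

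## VI. Conclusion and Future Work

We determined the window and record lengths needed by the index test for reachable LTP systems with distinct phases and exact offline data. Some questions remain. For $T\le12/m+3/n$, we proved only the lower bound $M_3$ on the length of universal inputs. For $L\le nT$, the value $M_2(L)$ concerns inputs fixed in advance, and feedback might lower it towards $(n+1)T-1$. Process noise and noisy offline data are not treated here.

## Appendix: Proofs

The class $\Sigma$ is invariant under time shifts, and there are only $T$ phases. We therefore take $t_0=0$ when proving upper bounds.

**Proof of Lemma 3.** (i) Deleting $y_{\tau+j}$ maps $\mathscr B_{[\tau,\tau+j]}$ onto $\mathscr B_{[\tau,\tau+j)}\times\mathbb R^m$, where an empty interval has behavior $\{0\}$. The kernel is nontrivial exactly when $\mu(\tau+j)>j$. Summing over $j$ gives the first inequality. The second holds because a trajectory is a linear function of $x_\tau$ and the input. If $\mu(\tau)>nT$, the $n+1$ offsets $j=0,T,\dots,nT$ violate the bound.

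(ii) Necessity is clear. For sufficiency, continue the trajectory $w_{[\tau,t)}$ with input $u_t$, obtaining an output $y'_t$. Its last $k+1$ samples and $w_{[t-k,t]}$ both lie in $\mathscr W_t^k$, and they differ at most in the final output. Since $k\ge\mu(t)$, we get $y_t'=y_t$. $\square$

**Proof of Lemma 4.** At each depth $j<k$, the space $\mathscr W^j_t$ has periods $s$ and $T$, hence period $g$. Consequently, whether $\mu(t)\ge k$ depends only on $t \bmod g$.

(i) Choose a residue class $\mathcal C$ modulo $g$ on which $\mathscr W_t^k$ is not constant. We claim that

$$\mu(t)\ge k\quad\text{for all }t\in\mathcal C. \tag{5}$$

Otherwise $k\ge1$ and $\mu\le k-1$ throughout $\mathcal C$. By Lemma 3(ii), $\mathscr W_t^k$ is then determined by $\mathscr W_{t-1}^{k-1}$ and $\mathscr W_t^{k-1}$, so it is constant on $\mathcal C$, a contradiction.

Now apply Lemma 3(i) with $\tau\in\mathcal C$. Every offset $j<k$ divisible by $g$ is counted, so $\kappa:=\lceil k/g\rceil\le n$.

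(ii) We have $\mu\ge k$ on $t^*+g\mathbb Z$ and $\mu\ge L$ on $t^*+T\mathbb Z$. Take $\tau=t^*-\kappa g$ and consider the $n+1$ offsets

$$0,\,g,\dots,(\kappa-1)g\qquad\text{and}\qquad \kappa g,\ \kappa g+T,\dots,\kappa g+(n-\kappa)T .$$

Those in the first list are smaller than $k$, so they satisfy $\mu(\tau+j)>j$. Those in the second list do so if they are smaller than $L$. Lemma 3(i) therefore forces $\kappa g+(n-\kappa)T\ge L$, that is, $\kappa\le(nT-L)/(T-g)$. Since $k\le\kappa g$, the claim follows. $\square$

**Proof of Lemma 5.** Suppose all the inclusions hold. Restrictions are onto, so

$$\mathscr W_t^j\subseteq\mathscr W^j_{t+s}\quad\text{for all } j<L\text{ and } t\in[j,M). \tag{6}$$

Take $k$ and $\mathcal C$ from the preceding proof.

If $k\le(n-1)g$, then $[k,M)$ contains a full period. Hence $\mathscr W_t^k\subseteq\mathscr W^k_{t+s}$ for all $t$. Iterating $T$ times returns to the starting space, so all these inclusions are equalities. This contradicts the choice of $k$.

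Now let $(n-1)g<k\le ng$. For $t\in\mathcal C$, apply (5) and Lemma 3(i) with $\tau=t-ng$ and the offsets $0,g,\dots,(n-1)g$. This gives $\dim\mathscr W_t^{ng}=m(ng+1)+n$. Thus (6) is an equality for $j=ng$ and $t\in\mathcal C\cap[ng,M)$.

The interval $[ng,M)$ has length at least $T-g$, so it misses at most one of the $T/g$ residues of $\mathcal C$ modulo $T$. The map $t\mapsto t+s$ permutes these residues in a single cycle, and a cycle with one edge removed is connected. Hence $\mathscr W_t^{ng}$ is constant on $\mathcal C$. So is its restriction $\mathscr W_t^k$, a contradiction. $\square$

**Proof of Lemma 6.** By periodicity,

$$y_{t-jT}=C_t\Psi_t^{\,n-j}x_{t-nT}+\sum_{i=jT}^{nT}G_{t,i-jT}\,u_{t-i}.$$

Multiply by $\chi_j$, sum over $j$ and use $\chi(\Psi_t)=0$ to obtain (4).

Among signals that vanish in the distant past, (4) determines $y$ from $u$. Its solutions of this kind are therefore exactly the trajectories from rest. If $H_{t,i}=H_{t+s,i}$ for all $t,i$, this set is invariant under a shift by $s$. By reachability, so are all the spaces $\mathscr W_t^k$, contrary to Definition 1. $\square$

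**Two reductions for the examples.** Adding inputs that have no effect, or outputs that are zero, preserves all the properties used below. Scalar examples therefore suffice.

Next, let $q=T/\gamma\ge2$. Given a $q$-periodic system, its *slowed version* performs step $i$ at the *active* time $i\gamma+\gamma-1$. At all other times it holds its state, ignores its input and outputs zero. The slowed version is $T$-periodic, and:

- a shift by $\gamma$ corresponds to a shift by one step;
- an interval of length at most $\ell\gamma$ contains at most $\ell$ steps;
- the interval $[0,M)$ contains exactly the steps in $[0,\lfloor M/\gamma\rfloor)$.

Slowing clearly preserves reachability. It also preserves distinct phases. Indeed, a shift that preserves all behaviors must map a time at which the output can be nonzero to an active time. It is thus a multiple of $\gamma$, and it induces a behavior-preserving shift of the original system.

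**Proof of Proposition 7.** *If.* For each $s\not\equiv0$, the pairs $(x_0,u)$ for which $s$ survives form a subspace. It is proper by Lemma 5, because every element of $\mathscr W_t^{L-1}$ occurs in some record. A finite union of proper subspaces has measure zero.

*Only if.* Consider the $q$-periodic system

$$y_t=\beta_t\,u_{t-n},\qquad \beta_t=\begin{cases}2,&t\equiv n-1\pmod q,\\ 1,&\text{otherwise,}\end{cases} \tag{7}$$

whose state consists of the last $n$ inputs. It is reachable. On any interval, the first $n$ outputs are free and the later ones obey (7). Thus $\mathscr W_t^n$ determines $\beta_t$, and the phases are distinct.

Intervals of at most $n$ steps impose no constraint. If $L\le n\gamma$, the slowed version therefore has $\mathscr W_t^{L-1}=\mathscr W_{t+\gamma}^{L-1}$ for all $t$. Then $\Delta(\gamma)=\Delta(0)$ on every record.

Also, $\beta_t=\beta_{t+1}$ for $n\le t<n+q-2$. Hence (7) has the same behavior on $[0,n+q-2)$ and on $[1,n+q-1)$. If $M<M_1$, then $\lfloor M/\gamma\rfloor\le n+q-2$. The slowed version then has $\mathscr B_{[0,M)}=\mathscr B_{[\gamma,\gamma+M)}$, and the shift $\gamma$ always survives. $\square$

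**Proof of Proposition 9.** *If.* Fix $s\not\equiv0$. It suffices to find a nonzero linear equation in the input alone that holds whenever $s$ survives.

*Case 1: $\mu(t)<L$ for all $t$.* By Lemma 3(i), this case includes every $L>nT$. If $s$ survives, repeated use of Lemma 3(ii) shows that the whole record lies in $\mathscr B_{[s,s+M)}$.

By Lemma 6, we can choose an output row in which $H_{t,i}-H_{t+s,i}$ is not identically zero. Call this row $\zeta_{t,i}\in\mathbb R^{1\times m}$. Subtracting (4) at the two phases gives

$$\sum_{i=0}^{nT}\zeta_{t,i}\,u_{t-i}=0,\qquad t\in[nT,M). \tag{8}$$

The rows $\zeta_{t,i}$ are $T$-periodic in $t$ and satisfy

$$\sum_{t=0}^{T-1}\zeta_{t,i}=0\quad\text{for every } i. \tag{9}$$

Hence the left side of (8) is a nonzero functional for at least two residues of $t$. Since $M-nT\ge T-1$, one of them occurs in $[nT,M)$.

*Case 2: $\mu(t^*)\ge L$ for some $t^*$.* Then $L\le nT$. The depth $k$ of Lemma 4 satisfies $k\le n\gamma<L$. Lemma 4(ii) and $g\le\gamma$ give $M\ge(n+1)T+k$.

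There is $t_1\in[k,k+T)$ with $\mathscr W_{t_1}^k\not\subseteq\mathscr W^k_{t_1+s}$, since inclusions for all $t$ would be equalities. Choose a linear functional $\phi$ that vanishes on $\mathscr W^k_{t_1+s}$ but not on $\mathscr W^k_{t_1}$. Put

$$\phi_j=\phi\big(w_{[t_1+jT-k,\ t_1+jT]}\big).$$

For $0\le j\le n$ these intervals lie in $[0,M)$. If $s$ survives, then $\phi_0=\dots=\phi_n=0$.

For a fixed vector $\xi$, each $\phi_j$ equals $\xi^\top\Psi_{t_1-k}^{\,j}x_{t_1-k}$ plus a linear function of the input. By Cayley–Hamilton, $\sum_{j=0}^n\chi_j\phi_{n-j}$ is a linear function $\psi(u)$ of the input alone.

Suppose $\psi$ were identically zero. By periodicity, $\sum_j\chi_j\phi_{i-j}=0$ would hold for all $i\in\mathbb Z$ along every trajectory from rest. All $\phi_i$ would then vanish by induction. By reachability, $\phi$ would vanish on $\mathscr W^k_{t_1}$, a contradiction. So $\psi(u)=0$ is the required equation.

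*Only if.* The slowed version of (7) excludes $L\le n\gamma$. For the remaining bounds we construct a family of systems.

*The construction.* Take any period $q\ge2$ and any $0\le\kappa<n$, and put $r=n-\kappa$. Let $z^\kappa+\pi_1z^{\kappa-1}+\dots+\pi_\kappa$ have distinct positive roots $\lambda_1,\dots,\lambda_\kappa$. Call the times $\sigma_i=\kappa-1+iq$ *special*. Define

$$y_t+\sum_{j=1}^{\kappa}\pi_jy_{t-j}=e_t,\qquad e_{\sigma_{i+r}}=y_{\sigma_i-\kappa}+u_{\sigma_i}, \tag{10}$$

with $e_t=0$ at all non-special times.

The state at time $t$ consists of a register $(y_{t-\kappa},\dots,y_{t-1})$ and a queue holding the values of $e$ at the first $r$ special times $\ge t$. At a special time, $e_t$ leaves the queue and $y_{t-\kappa}+u_t$ enters it. This is a $q$-periodic system with $n$ states. It has four properties.

*(a) Each $A_t$ is invertible.* Suppose $u_t=0$ and $x_{t+1}=0$. At a non-special time, the queue is unchanged and the register is updated by an invertible companion matrix, so $x_t=0$. At a special time, the new register and the new queue entry give $y_{t-\kappa}=\dots=y_t=0$. Then $e_t=0$, and again $x_t=0$.

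*(b) The system is reachable.* Starting from rest, each input $u_{\sigma_i}$ can assign $e_{\sigma_{i+r}}$ arbitrarily. At time $\sigma_i+1$ the queue is $(e_{\sigma_{i+1}},\dots,e_{\sigma_{i+r}})$. The register is $\sum_{j\ge0}F^{jq}b\,e_{\sigma_{i-j}}$, where $(F,b)$ is a controllable companion pair with eigenvalues $\lambda_1,\dots,\lambda_\kappa$. The $q$th powers of these eigenvalues are distinct, so $(F^q,b)$ is controllable. Every state is thus reachable at the times $\sigma_i+1$, and by (a) at all times.

*(c) Let $\ell=\kappa+rq$. Then $\mathscr B_{[\tau,\tau+\ell)}$ consists of all $(u,y)$ that satisfy*

$$y_t+\sum_{j=1}^\kappa\pi_jy_{t-j}=0 \tag{11}$$

*at the non-special times in $[\tau+\kappa,\tau+\ell)$.*

That interval contains exactly $r$ special times. The outputs just described therefore form a space of dimension $\kappa+r=n$, which contains every output of the system. If the input and output vanish on $[\tau,\tau+\ell)$, then both the register and the queue vanish at time $\tau+\kappa$, and $x_\tau=0$ by (a). The zero-input responses thus already fill this space, which proves (c). In particular, the behavior locates the special times, so the phases are distinct.

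*(d) For every input, some $x_0$ gives $e_{\sigma_1}=\dots=e_{\sigma_n}=0$.*

It suffices to show that, with zero input, these $n$ equations force $x_0=0$. They imply (11) on $[\kappa,\sigma_{n+1})$. Hence $y_t=\sum_{j}c_j\lambda_j^t$ on $[0,\sigma_{n+1})$. For $1\le i\le\kappa$, (10) gives $y_{iq-1}=e_{\sigma_{i+r}}=0$. This is a Vandermonde system in the distinct numbers $\lambda_j^q$, so all $c_j$ vanish. Since $\sigma_{n+1}\ge\ell$, the proof of (c) gives $x_0=0$.

*Windows with $n\gamma<L\le nT$.* Choose $q=T/\gamma$ and $\kappa=\lfloor(nT-L)/(T-\gamma)\rfloor$. Then $0\le\kappa<n$ and $L\le\ell\gamma$.

For any input, the initial state from (d) makes (11) hold throughout $[\kappa,\sigma_{n+1})$. A solution of (11) can be extended to any length. By (c), every piece of at most $\ell$ steps within $[0,\sigma_{n+1})$ is therefore a trajectory at every phase.

Now slow the system. If $M<M_2(L)$, then $\lfloor M/\gamma\rfloor\le\sigma_{n+1}$, and each window contains at most $\ell$ steps. The shift $\gamma$ survives, so no input is revealing.

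*Windows with $L>nT$, and the last statement.* Choose $q=T$ and $\kappa=0$, without slowing. Start from the zero state at time $0$ or at time $1$. For every input, the output vanishes at all times before $(n+1)T-1$. In both cases this covers the first $(n+1)T-2$ samples. $\square$

**Proof of Proposition 10.** Put $h=\lceil R/2\rceil$. If $R$ is even, each residue class modulo $T$ has $h$ points in $[nT,M_3)$. If $R$ is odd, the class $-1$ has $h-1$ points and the others have $h$. Therefore:

- for $M<M_3$, the classes $-1$ and $-2$ together have fewer than $R$ points in $[nT,M)$;
- for $M\ge M_3$, any two classes have at least $R$ points there, and any three have at least $3R/2$.

(i) As in [8], we build a system from a linear relation satisfied by the input. Write the given input as $\bar u_0,\dots,\bar u_{M-1}$. By the first count, there are rows $\eta_0,\dots,\eta_{nT}\in\mathbb R^{1\times m}$, not all zero, with

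$$\sum_{i=0}^{nT}\eta_i\bar u_{t-i}=0\quad\text{for } t\in[nT,M),\ \ t\equiv-1,-2\pmod T. \tag{12}$$

For a general input $u$, let $\mathbf u_k=u_{[kT,(k+1)T)}$ and write

$$\sum_{i=0}^{nT}\eta_iu_{kT-i}=\sum_{j=0}^nE_j\mathbf u_{k-j},\qquad E_0=[\eta_0,0,\dots,0].$$

The row $E(z)=\sum_jE_jz^{n-j}$ is nonzero. Choose $\lambda\in(0,1)$ with $E(\lambda)\ne0$. Then $E(z)/(z-\lambda)^n$ has a minimal realization $(F,[B_0,\dots,B_{T-1}],C_0,E_0)$ of order $n$, with $F$ invertible.

Set $A_0=F$ and $D_0=\eta_0$. For $0<t<T$, set $A_t=I$, $C_t=0$ and $D_t=0$. The resulting LTP system is reachable, by minimality and invertibility of the $A_t$. Its output can be nonzero exactly at multiples of $T$, so it lies in $\Sigma$. With $\chi(z)=(z-\lambda)^n$, it satisfies

$$\sum_{j=0}^n\chi_j\,y_{(k-j)T}=\sum_{i=0}^{nT}\eta_i\,u_{kT-i}.$$

Apply $\bar u$ from time $t_0\in\{1,2\}$. By observability of $(C_0,F)$, some initial state makes the output vanish at the first $n$ multiples of $T$ from $t_0$ on. The recursion and (12) make it vanish at all later multiples of $T$ in the record.

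(ii) We use a dimension count, in the spirit of [10]. Polynomial images and closures do not increase the dimension of a semialgebraic set. If a semialgebraic map has image of dimension at most $d$ and fibers of dimension at most $e$, its domain has dimension at most $d+e$ [11, Secs. 2.8 and 9.3]. These facts give the following principle.

(∗) *Let a homogeneous linear system in $u\in\mathbb R^{mM}$ depend polynomially on a point of a semialgebraic set $Z$ with $\dim Z<N$. The inputs that solve some such system of rank at least $N$ form a null set.*

Indeed, the pairs of such a point and a solution form a set of dimension at most $\dim Z+mM-N<mM$.

Suppose that $u$ is not universal. By Case 1 of the preceding proof, it satisfies (8) for a nonzero $\zeta$ arising from some system, output row and shift $s$. Encode the left side of (8) by the row of Laurent polynomials

$$f_t(z)=\sum_{i=0}^{nT}\zeta_{t,i}\,z^{t-i}.$$

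Then $f_{t+T}=z^Tf_t$, and (9) becomes

$$\sum_{t=0}^{T-1}z^{-t}f_t=0. \tag{13}$$

Let $\mathcal F$ be the module generated by $f_0,\dots,f_{T-1}$ over the principal ideal domain $\mathcal R=\mathbb R[z^T,z^{-T}]$. It is finitely generated and torsion-free, hence free of some rank $\rho$. We can select $\rho$ of these generators that are independent over $\mathcal R$. The equations (8) in the corresponding $\rho$ residue classes are then linearly independent over $\mathbb R$.

We have $\rho\ge2$. To see this, let $d$ be the least $i$ for which some $\zeta_{t,i}$ is nonzero. By (9), $\zeta_{t,d}\ne0$ on two residue classes. The $f_t$ in these classes have distinct degrees $t-d$, so they are independent.

*Case $\rho\ge3$.* Fix $s$ and three independent residues $t_1,t_2,t_3$, for which there are finitely many choices. The equations (8) in these classes have rank at least $3R/2$. Let $Z$ be the set of coefficient arrays $(\zeta_{t_\nu,i})_{\nu,i}$ obtained from all $T$-periodic models with $n$ states and one output. It is a polynomial image, hence semialgebraic.

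For a dense set of models, all $A_t$ are invertible and $(C_{t_1},\Psi_{t_1})$ is observable. A periodic change of state coordinates then makes $A_t=I$ for $t_1\le t<t_1+T-1$ and puts $(C_{t_1},A_{t_1+T-1})$ in observer companion form. This leaves (3) unchanged. In these coordinates, the array is a polynomial function of:

- the $n$ free coefficients of $\chi$;
- the $mnT$ entries of the matrices $B_t$;
- at most five further rows among $C_{t_\nu}$ and $C_{t_\nu+s}$;
- the three differences $D_{t_\nu}-D_{t_\nu+s}$.

The set $Z$ lies in the closure of the image of this function. Hence

$$\dim Z\le mnT+6n+3m<3R/2,$$

where the last inequality is equivalent to $T>12/m+3/n$. By (∗), this case accounts for a null set of inputs.

*Case $\rho=2$.* Now (8) has rank at least $R$. We show that, up to scale, such $\zeta$ depend on at most $R-1$ parameters.

We use a basis of minimal span, a standard device in coding theory [12]. Place the coefficient of $z^j$ in component $l\in[1,m]$ at position $mj+l$. The *span* of a nonzero row is the distance between its first and last nonzero positions. Choose a basis $b_1,b_2$ of $\mathcal F$ with least total span.

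The first positions of $b_1$ and $b_2$ differ modulo $mT$. Otherwise, subtracting a suitable multiple of a shift of the shorter row from the longer would reduce the total span. The same holds for their last positions. Thus the rows $z^{jT}b_\nu$ have pairwise distinct first positions and pairwise distinct last positions. In a real linear combination of them, the extreme positions cannot cancel.

Write $f_t=\alpha_{t,1}b_1+\alpha_{t,2}b_2$ with $\alpha_{t,\nu}\in\mathcal R$. It follows that each $\alpha_{t,\nu}b_\nu$ has all its exponents in $[t-nT,t]$, as $f_t$ does. Define the scalar Laurent polynomials

$$a_\nu=\sum_{t=0}^{T-1}z^{-t}\alpha_{t,\nu},\qquad \nu=1,2 .$$

Different terms of this sum have exponents in different classes modulo $T$. Hence $a_\nu$ determines every $\alpha_{t,\nu}$ linearly, and $a_\nu\ne0$ because $\rho=2$. By (13),

$$c:=a_1b_1=-a_2b_2\ne0. \tag{14}$$

The exponents of $c$ lie in $[-nT,0]$, so $c$ has $R$ coefficients.

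Rescale each $b_\nu$ so that $a_\nu$ has leading coefficient one. Then rescale $\zeta$, $b_1$ and $b_2$ together so that $c$ lies on the unit sphere of $\mathbb R^R$. This does not change the solutions of (8).

Fix a finite range for the exponents of $a_\nu$ and $b_\nu$, for which there are countably many choices. The normalized tuples $(a_1,b_1,a_2,b_2)$ satisfying (14) form a semialgebraic set $Z$. The map from $Z$ to the unit sphere has finite fibers. Indeed, a nonzero component of $c$ has finitely many divisors with leading coefficient one and exponents in the fixed range, and $c$ and $a_\nu$ determine $b_\nu$. Thus $\dim Z\le R-1$.

The tuple determines $\zeta$ polynomially, so (∗) applies with $N=R$. A countable union of null sets is null, which completes the proof. $\square$

**Proof of Proposition 11.** For $L\le n\gamma$, the slowed version of (7) is stable and has $\Delta(\gamma)=\Delta(0)$ on every record, noisy or not.

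Let $L>n\gamma$. Extend the input and noise to i.i.d. sequences on $\mathbb Z$. By stability, the trajectory differs from the steady-state response by a summable sequence. This changes each score by an amount bounded in $M$, so we may assume steady state.

Let $\Pi_t$ be the orthogonal projector onto the orthogonal complement of $\mathscr W_t^{L-1}$. Let $\mathbf w_t$ and $\mathbf v_t$ be the signal and noise windows ending at $t$. The ergodic theorem, applied one period at a time, gives almost surely

$$\frac{\Delta(s)}{M}\to J(s):=\frac1T\sum_{t=0}^{T-1}\mathbb E\,\big\|\Pi_{t+s}\mathbf w_t+\Pi_{t+s}\mathbf v_t\big\| .$$

We have $\Pi_t\mathbf w_t=0$, and the law of $\mathbf v_t$ does not depend on $t$. Reindexing the sum therefore gives, for every $s$,

$$J(0)=\frac1T\sum_{t=0}^{T-1}\mathbb E\,\|\Pi_{t+s}\mathbf v_t\| .$$

For a fixed vector $b$ and a centered Gaussian vector $\xi$, symmetry and the triangle inequality give

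$$\mathbb E\|b+\xi\|=\tfrac12\,\mathbb E\big(\|b+\xi\|+\|b-\xi\|\big)\ge\mathbb E\max(\|b\|,\|\xi\|)\ge\|b\|.$$

The last inequality is strict unless $\xi=0$ almost surely. Apply this, conditionally on the noise, to $\xi=\Pi_{t+s}\mathbf w_t$.

By reachability, the Gaussian vector $\mathbf w_t$ has support $\mathscr W_t^{L-1}$. If $s\not\equiv0$, Lemma 5 gives a $t$ for which $\xi$ is not almost surely zero. Hence $J(s)>J(0)$, and the test succeeds for all large $M$. $\square$
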